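# Learning Infinite-Horizon Average-Reward Linear Mixture MDPs of Unbounded Span

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax regret of average-reward linear mixture Markov decision processes (MDPs) in terms of the *recovery cost*, the expected regret of a planner who knows the model and starts from the worst state. This cost never exceeds the span of the optimal bias function, and it can be finite when the span is infinite. For recovery cost at most $B\ge1$ and feature dimension $d$, our algorithm has regret $\widetilde{\mathcal O}(d\sqrt{BT})$ over $T$ steps, with no lower-order terms. If the cost is bounded only for a planner who is told the deadline in advance, the minimax regret rises to $\widetilde\Theta((Bd^2T^2)^{1/3})$ for $T\ge d^2B$. In both cases we prove upper and lower bounds that match up to logarithmic factors for every concave growth rate of the cost. The algorithm neither clips value functions nor estimates variances. Its analysis rests on a multiplicative inequality which shows that, in every linear mixture MDP, a reweighted discounted regret is polylogarithmic in $T$.

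## 1 Introduction

In average-reward reinforcement learning (RL), the learner is never reset, so sublinear regret requires that mistakes can be repaired. This requirement has been quantified by the diameter $D$ (Auer et al., 2008) and by the smaller span $\mathrm{sp}(v^*)$ of the optimal bias function (Bartlett and Tewari, 2009). For linear mixture MDPs, Wu et al. (2022) identified the leading term $d\sqrt{DT}$ of the minimax regret. Chae et al. (2024) replaced the diameter by the span. Their algorithm, `UCLK-C`, clips every value function at height $H\ge2\,\mathrm{sp}(v^*)$ above its minimum, and its regret is
$$\widetilde{\mathcal O}\big(d\sqrt{HT}+H\sqrt{dT}+d^{7/4}HT^{1/4}\big).\tag{1}$$

Chae et al. motivate the span as a measure of the regret suffered on the way back from a bad state. Yet the span is also large when some state is unusually *good*. A server that is paid per completed job has infinite span, because a long backlog is worth a great deal, although no state is expensive to recover from. Clipping discards precisely the value of such states. This leads us to the following question.

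> *Is it enough for learning that recovery itself is cheap, whatever the span may be?*

The answer is yes. The rate, however, depends on whether one recovery policy works for all time horizons (*anytime* recovery) or the policy may depend on the horizon (*deadline* recovery). Table 1 and the list below give our results.

**Table 1: Regret Bounds for Linear Mixture MDPs ($B\ge1$, $T\ge d^2B$)**

| Setting | Regret Upper Bound | Regret Lower Bound |
|---|---|---|
| Span at most $B$ (Chae et al., 2024) | $\widetilde{\mathcal O}(d\sqrt{BT}+B\sqrt{dT}+d^{7/4}BT^{1/4})$ | $\Omega(d\sqrt{BT})$ |
| Anytime recovery cost at most $B$ | $\widetilde{\mathcal O}(d\sqrt{BT})$ (Theorem 2) | $\Omega(d\sqrt{BT})$ (Theorem 3) |
| Deadline recovery cost at most $B$ | $\widetilde{\mathcal O}((Bd^2T^2)^{1/3})$ (Theorem 2) | $\Omega((Bd^2T^2)^{1/3})$ (Theorem 3) |

- We propose upper-confidence linear kernel RL with betting (`UCLK-B`). For any discount factor $\gamma$ and any linear mixture MDP, it earns at least $T(1-\gamma)\inf_sV^*(s)-\widetilde{\mathcal O}(d^2/(1-\gamma))$, where $V^*$ is the optimal discounted value (Theorem 1). No connectivity or Bellman optimality condition is needed.
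- We deduce regret $\widetilde{\mathcal O}(d\sqrt{BT})$ for anytime recovery cost $B$. Even for MDPs of bounded span, this removes the last two terms of (1).
- More generally, suppose that the planner loses at most $b(n)$ in $n$ steps. Up to logarithmic factors and a trivial cap, we show that the minimax regret is
$$\min_n\Big\{\frac{Tb(n)}n+d^2n\Big\}\ \text{ (anytime)},\qquad\min_n\Big\{\frac{Tb(n)}n+d\sqrt{nT}\Big\}\ \text{ (deadline)}.$$
- We show that `UCLK-C` with clipping height $H\ge B$ can lose $\Omega(BT/H)$ on an MDP of recovery cost at most $B$ (Proposition 6.3).

## 2 Related Work

**Reinforcement Learning with Linear Function Approximation.** Linear mixture MDPs are usually learned by value-targeted regression (Ayoub et al., 2020). Zhou et al. (2021) combined it with discounted extended value iteration, which we also use, and Zhou and Gu (2022) obtained horizon-free episodic bounds by estimating higher moments. We instead use likelihood-based confidence sets, as do Liu et al. (2023) and Wang et al. (2024) in the episodic setting. The latter show that Hellinger distance can replace variance estimation, building on Foster and Krishnamurthy (2021). Our Lemma 5.2 uses a change of measure of the same kind. Their online bounds involve an eluder dimension for Hellinger distance, whose role is played here by Lemma 5.3.

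**Infinite-Horizon Average-Reward Reinforcement Learning.** Span truncation appears in Fruit et al. (2018), approximation by a discounted MDP in Wei et al. (2020), and their combination in Hong et al. (2024). In the tabular case, Boone and Zhang (2024) give a tractable minimax algorithm. Zamir et al. (2026) give variance-dependent bounds by way of the discounted regret of Liu and Su (2020). Their average-reward bounds also depend polynomially on the span.

**Recoverability.** Dong et al. (2021) define an averaging time that bounds the deviation of a policy's expected reward from its gain in *both* directions. They note that for an optimal policy it is essentially the span. Our anytime condition keeps one direction. Ryabko and Hutter (2008) use recoverability conditions to establish asymptotic optimality in general environments. Lehrer and Sorin (1992) show that finite-horizon values converge uniformly if and only if discounted values do. In line with this, both of our conditions permit sublinear regret exactly when $b(n)=o(n)$, although their rates differ. We are not aware of earlier minimax rates under either condition.

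## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $[m:n]=\{m,\dots,n\}$. The squared Hellinger distance between densities is $\mathsf D(p,q)=\int(\sqrt p-\sqrt q)^2$. It satisfies $\mathsf D(p,q)\le\int|p-q|$. Constants hidden in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are universal.

**Infinite-Horizon Average-Reward MDP.** An MDP $M=(\mathcal S,\mathcal A,\mathbb P,r)$ has a standard Borel state space, finitely many actions, and a known reward $r(s,a)\in[0,1]$. Integrals over $\mathcal S$ refer to a fixed $\sigma$-finite measure, and ties are broken measurably. Policies may be randomized and history-dependent. With $r_t=r(s_t,a_t)$, let
$$U_n^\pi(s)=\mathbb E^\pi\Big[\sum_{t=1}^nr_t\,\Big|\,s_1=s\Big],\qquad J^*=\sup_\pi\liminf_{n\to\infty}\frac{U_n^\pi(s_1)}n,\qquad\mathrm{Regret}(T)=TJ^*-\sum_{t=1}^Tr_t.$$

**Discounted-Reward MDP.** For $L\ge2$ and $\gamma=1-1/L$, let $V^*(s)=\sup_\pi\mathbb E^\pi[\sum_{t\ge1}\gamma^{t-1}r_t\mid s_1=s]\in[0,L]$. It solves $V^*(s)=\max_a\{r(s,a)+\gamma[\mathbb PV^*](s,a)\}$, where $[\mathbb PF](s,a)=\mathbb E_{s'\sim\mathbb P(\cdot\mid s,a)}[F(s')]$.

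**Linear Mixture MDPs.** The following assumption is in force throughout.

**Assumption 1.** The learner knows a feature map $\phi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$, integrable in its last argument, and a compact convex set $\Theta\subset\mathbb R^d$. For all $\theta\in\Theta$ and $(s,a)$, the function $\langle\phi(s,a,\cdot),\theta\rangle$ is a probability density. For an unknown $\theta^*\in\Theta$, it is the density of $\mathbb P(\cdot\mid s,a)$.

This covers the setting of Chae et al. (2024): take for $\Theta$ the parameters within their norm bound that define a transition kernel. Our bounds do not depend on the scale of $\Theta$ or $\phi$. We write $\phi_F(s,a)=\int\phi(s,a,s')F(s')\,ds'$.

**Recovery Cost.** Define
$$\mathrm{rec}(M)=\sup_s\,\inf_\pi\,\sup_{n\ge0}\big(nJ^*-U_n^\pi(s)\big).$$
Suppose that a bounded $v^*$ solves the Bellman optimality equation $J^*+v^*(s)=\max_a\{r(s,a)+[\mathbb Pv^*](s,a)\}$. Its greedy policy satisfies $nJ^*-U_n^\pi(s)=\mathbb E^\pi[v^*(s_{n+1})]-v^*(s)$, and hence
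$$\mathrm{rec}(M)\le\mathrm{sp}(v^*).$$

There is no converse. Consider a queue on $\{0,1,\dots\}$ with reward $\mathbf 1\{s\ge1\}$ and next state $(s-1)_++X$. The law of the number $X$ of arrivals is an unknown mixture of $d$ known action-dependent laws. Suppose that the action with the largest mean has $\mathbb EX=\lambda<1$ and $\mathbb EX^2=\kappa<\infty$, so that $J^*=\lambda$. Since $U_s^\pi(s)-sJ^*=(1-\lambda)s$ is unbounded, no bounded $v^*$ exists. On the other hand, always playing that action gives $nJ^*-U_n^\pi(s)=\mathbb E[s_{n+1}]-s$. By monotone coupling this is at most the stationary mean $\lambda+\frac{\kappa-\lambda}{2(1-\lambda)}$, so $\mathrm{rec}(M)\le\kappa/(1-\lambda)$.

We also allow the cost to grow with time. A *profile* is a concave nondecreasing function $b$ on $[0,\infty)$ with $b(0)=0$ and $0<b(1)\le1$. Consider the inequality
$$nJ^*-U_n^\pi(s)\le b(n).\tag2$$

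- $M$ is **anytime $b$-recoverable** if for every $s$ there is a $\pi$ that satisfies (2) for all $n$.
- $M$ is **deadline $b$-recoverable** if for every $s$ and $n$ there is a $\pi$ that satisfies (2).

The corresponding rates, with $n$ ranging over the positive integers, are
$$R_{\rm any}=\min\Big\{Tb(1),\ \min_n\Big(\frac{Tb(n)}n+d^2n\Big)\Big\},\qquad R_{\rm dl}=\min\Big\{Tb(1),\ \min_n\Big(\frac{Tb(n)}n+d\sqrt{nT}\Big)\Big\}.$$
Table 1 is the case $b(x)=\min\{x,B\}$. For $b(x)=x^\alpha$ with $0<\alpha<1$ and $T\ge d^2$, the rates are of order $d^2(T/d^2)^{1/(2-\alpha)}$ and $d^2(T/d^2)^{(2-\alpha)/(3-2\alpha)}$, respectively.

## 4 The Proposed Algorithm

`UCLK-B` proceeds in episodes, each with a planning phase (lines 1–3) and an execution phase (line 4).

> **Algorithm 1: Upper-Confidence Linear Kernel RL with Betting (`UCLK-B`)**
>
> **Input:** horizon $T$, effective horizon $L\ge2$, confidence level $\delta\in(0,1)$.
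>
> **Initialize:** $t=1$, $\gamma=1-1/L$, $N=\lceil L\log T\rceil$, and $\beta=d\log(T+1)+\log(e/\delta)$.
>
> **For** episodes $k=1,2,\dots$, until $T$ steps have been played:
>
> 1. Set $t_k=t$ and $\mathcal C_k=\widehat{\mathcal C}_{t_k}$, as defined in (3).
> 2. Set $V^{(0)}\equiv L$. For $n\in[N]$, set $V^{(n)}(\cdot)=\max_a\{r(\cdot,a)+\gamma\max_{\theta\in\mathcal C_k}\langle\phi_{V^{(n-1)}}(\cdot,a),\theta\rangle\}$.
> 3. Set $V_k=V^{(N)}$ and $Y_k=2L-V_k$.
> 4. **Repeat**
>    - Choose $(a_t,\theta_t)\in\mathcal A\times\mathcal C_k$ to maximize $r(s_t,a)+\gamma\langle\phi_{V_k}(s_t,a),\theta\rangle$.
>    - Play $a_t$ and observe $s_{t+1}$.
>    - Set $Z_t=Y_k(s_{t+1})/\langle\phi_{Y_k}(s_t,a_t),\theta_t\rangle$ and $t\leftarrow t+1$.
>
>    **until** $\sum_{i=t_k}^{t-1}\log Z_i\ge4\beta$.

**Discounted Value Iteration.** Line 2 is extended value iteration without clipping. As in `UCLK-C`, each backup maximizes a linear function over a convex subset of $\mathbb R^d$, and we assume that backups are exact. No minimization over the state space is needed.

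**Betting-Based Episode Rule.** The function $Y_k\in[L,2L]$ is an optimistic cost-to-go for the cost $2-r$. The ratio $Z_t\in[1/2,2]$ compares its realized value with its predicted value, so $Z_t$ has mean one under $\theta_t$. Thus $\prod_iZ_i$ is the wealth of a gambler who bets at fair odds that the plan is too optimistic. The episode ends when this wealth is large. This is a test by betting in the sense of Shafer (2021). Ending an episode through a performance test appears in Maillard et al. (2013). What matters here is the particular bet, whose logarithm dominates the regret.

**Likelihood-Based Parameter Estimation.** Let $p_t^\theta=\langle\phi(s_t,a_t,\cdot),\theta\rangle$ and $\Lambda_t(\theta)=\prod_{i<t}p_i^\theta(s_{i+1})$. We take
$$\widehat{\mathcal C}_t=\Big\{\theta\in\Theta:\ \Lambda_t(\theta)\ge e^{-\beta}\max_{\theta'\in\Theta}\Lambda_t(\theta')\Big\}.\tag3$$
This set is nonempty and compact, and it is convex because $\Lambda_t$ is log-concave. Write $D_t(\theta)=\mathsf D(p_t^\theta,p_t^{\theta^*})$.

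**Lemma 4.1.** *With probability at least $1-2\delta$, for all $t\in[T]$ we have $\theta^*\in\widehat{\mathcal C}_t$, and $\sum_{i<t}D_i(\theta)\le8\beta$ for every $\theta\in\widehat{\mathcal C}_t$.*

## 5 Regret Analysis of `UCLK-B`

Let $J_t=(1-\gamma)V^*(s_t)\in[0,1]$ and $\iota=\log(e(T+1)/\delta)$. Our first guarantee uses only Assumption 1.

**Theorem 1.** *With probability at least $1-3\delta$, `UCLK-B` uses $\mathcal O(d\log(T+1))$ episodes and satisfies*
$$\sum_{t=1}^T\frac{J_t-r_t}{2-J_t}\le\mathcal O(Ld^2\iota^2).\tag4$$
*On the same event,*
$$T\min_{t\in[T]}J_t-\sum_{t=1}^Tr_t\le\mathcal O(Ld^2\iota^2).\tag5$$

Without the weights $1/(2-J_t)\in[1/2,1]$, the sum in (4) is the discounted regret of Liu and Su (2020), which grows like $\sqrt T$ in the worst case. Our average-reward bounds follow from (5).

**Theorem 2.**

*(i) If $\mathrm{rec}(M)\le B$ with $B\ge1$, then `UCLK-B` with $L=\max\{2,\sqrt{BT}/(d\iota)\}$ satisfies, with probability at least $1-3\delta$,*
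$$\mathrm{Regret}(T)\le\mathcal O\big(d\sqrt{BT}\,\iota\big).$$

*(ii) For every profile $b$, there is an algorithm with expected regret at most $\mathcal O(R_{\rm any}\log^2(T+1))$ on all anytime $b$-recoverable MDPs. There is also one with expected regret at most $\mathcal O(R_{\rm dl}\log^2(T+1))$ on all deadline $b$-recoverable MDPs.*

We derive the theorems from four more lemmas. All lemmas are proved in the appendix. Let $K$ be the number of episodes, $t_{K+1}=T+1$, and $\mathcal I_k=[t_k:t_{k+1}-1]$.

**Regret within an Episode.** The central step is a deterministic inequality. It says that the learner cannot fall behind unless the gambler gains.

**Lemma 5.1.** *If $\theta^*\in\mathcal C_k$, then for every $t\in\mathcal I_k$,*
$$\frac1{L-1}\cdot\frac{J_t-r_t}{2-J_t}\le\log Z_t+\log\frac{Y_k(s_t)}{Y_k(s_{t+1})}+\frac1{LT}.$$

Over one episode, the terms $\log Z_t$ sum to at most $4\beta+\log2$ by the stopping rule. The middle terms telescope to at most $\log2$. Since $\beta\ge1$ and $L\ge2$, on the event of Lemma 4.1 we get
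$$\sum_{t=1}^T\frac{J_t-r_t}{2-J_t}\le LK(4\beta+2\log2)+1\le6L\beta K.\tag6$$

**Number of Episodes.** The gambler is unlikely to win unless the optimistic parameters are wrong in Hellinger distance.

**Lemma 5.2.** *With probability at least $1-\delta$, every $k<K$ satisfies $\sum_{t\in\mathcal I_k}D_t(\theta_t)\ge\beta/3$.*

The next lemma limits how often this can happen. It is a Hellinger counterpart of the elliptical potential lemma (Abbasi-Yadkori et al., 2011), and is related in spirit to sensitivity bounds for Huber-type losses (Musco et al., 2022).

**Lemma 5.3.** *Let $\alpha\ge1$, and suppose that $\sum_{i<t_k}D_i(\theta_t)\le\alpha$ for all $k\in[K]$ and $t\in\mathcal I_k$. Then*
$$\sum_{k=1}^K\min\Big\{1,\ \frac1\alpha\sum_{t\in\mathcal I_k}D_t(\theta_t)\Big\}\le1160\,d\log(T+1).$$

*Proof of Theorem 1.* Work on the events of Lemmas 4.1 and 5.2. Lemma 5.3 applies with $\alpha=8\beta$, and each $k<K$ contributes at least $1/24$. Hence $K=\mathcal O(d\log(T+1))$. As $\beta\le d\iota$, (6) gives (4). The map $x\mapsto(x-r_t)/(2-x)$ is increasing on $[0,1]$, so we may replace every $J_t$ in (4) by $\min_tJ_t$. Multiplying by $2-\min_tJ_t\le2$ gives (5). ∎

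**From Recovery to Discounted Values.** It remains to compare $J_t$ with $J^*$. Only a lower bound on $J_t$ is needed, which is why the span does not appear.

**Lemma 5.4.** *For every $s$, the difference $J^*-(1-\gamma)V^*(s)$ is at most $\mathrm{rec}(M)/L$. It is at most $b(L)/L$ if $M$ is anytime $b$-recoverable. It is at most $b(n)/n+n/L$, for every integer $n\ge1$, if $M$ is deadline $b$-recoverable.*

*Proof of Theorem 2.* (i) By (5) and Lemma 5.4, the regret is at most $TB/L+\mathcal O(Ld^2\iota^2)$. This proves the claim if $\sqrt{BT}\ge2d\iota$. Otherwise $\mathrm{Regret}(T)\le T\le2d\iota\sqrt{BT}$.

(ii) Taking $n=1$ in (2) shows that maximizing the immediate reward has regret at most $Tb(1)$. For the other terms, fix $n$ and run `UCLK-B` with $\delta=1/(3T)$, so that the failure event contributes at most one.

In the anytime case, take $L=2n$ and use $b(2n)/(2n)\le b(n)/n$. In the deadline case, the regret is at most $Tb(n)/n+Tn/L+\mathcal O(Ld^2\iota^2)$, and we take $L=\sqrt{nT}/d$. If this value is below $2$, then $T\le2d\sqrt{nT}$ and any algorithm suffices. Finally, choose the best of these options. ∎

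## 6 Regret Lower Bound

One family of finite communicating MDPs gives both lower bounds. It uses the hypercube action set of Wu et al. (2022), and adds an investment phase, a prize phase and an option to wait.

Let $\ell=d-1\ge1$. Fix positive integers $m,n$ and reals $\rho,\Delta$ with
$$0<\rho\le1/2,\qquad\rho n\le m,\qquad0<\Delta\le\rho/2.\tag7$$
For $\sigma\in\{-1,1\}^\ell$, the MDP $M_\sigma$ has states $x_1,\dots,x_m,y_1,\dots,y_n$, initial state $x_1$, and actions $\{-1,1\}^\ell\cup\{\mathrm{wait}\}$.

- Waiting leaves the state unchanged and pays $w=\rho n/(m+\rho n)$.
- Every other action pays $0$ at the states $x_i$ and $1$ at the states $y_j$. It moves $x_i\to x_{i+1}$ for $i<m$, $y_j\to y_{j+1}$ for $j<n$, and $y_n\to x_1$.
- At $x_m$, an action $a\in\{-1,1\}^\ell$ is called a *draw*. It wins and leads to $y_1$ with probability $\rho+\Delta\langle a,\sigma\rangle/\ell$. Otherwise it leads to $x_1$.

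Let $\mathbb P_0$ be the kernel obtained with $\Delta=0$. Assumption 1 holds with
$$\phi(s,a,s')=\frac1{\sqrt2}\Big(\mathbb P_0(s'\mid s,a),\ \frac{\Delta a}{\sqrt\ell}\big(\mathbf 1\{s'=y_1\}-\mathbf 1\{s'=x_1\}\big)\Big),\qquad\theta^*=\sqrt2\Big(1,\frac\sigma{\sqrt\ell}\Big).$$
Here the second block of $\phi$ is set to zero unless $(s,a)$ is a draw, and $\Theta$ is the convex hull of the $2^\ell$ parameters. The normalization of Chae et al. (2024) also holds: $\|\theta^*\|_2=2$, and $\|\phi_F\|_2\le H$ whenever $0\le F\le H$.

Put $\bar\rho=\rho+\Delta$. Direct substitution shows that the Bellman optimality equation is solved by
$$J^*=\frac{\bar\rho n}{m+\bar\rho n},\qquad v^*(x_i)=(i-1)J^*,\qquad v^*(y_j)=(n-j+1)(1-J^*).$$
By (7), the loss $\epsilon=J^*-w$ from one step of waiting satisfies
$$\epsilon=\frac{mn\Delta}{(m+\rho n)(m+\bar\rho n)}\in\Big[\frac{n\Delta}{5m},\ \frac{n\Delta}m\Big].\tag8$$

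**Lemma 6.1.** *If $T\ge2(m-1)$ and $\Delta\le\frac\ell{64}\sqrt{m\rho/T}$, then every algorithm has expected regret at least $n\Delta T/(40m)$ on some $M_\sigma$.*

**Lemma 6.2.** *Let $b$ be a profile and $n\ge1$. Both choices below satisfy (7).*

*(a) If $m=1$, $\rho=b(n)/(2n^2)$ and $0<\Delta\le\rho/2$, then every $M_\sigma$ is anytime $b$-recoverable.*

*(b) If $m=n$, $\rho=1/2$ and $0<\Delta\le b(n)/(4n)$, then every $M_\sigma$ is deadline $b$-recoverable.*

Choice (a) is a cheap lottery with a rare large prize. Choice (b) is a long and risky investment. A planner who knows the deadline can avoid being caught in the middle of it, but a learner must still estimate its odds from only $T/n$ draws.

**Theorem 3.** *Let $d\ge2$, $T\ge1$, and let $b$ be a profile. There is a family of anytime $b$-recoverable MDPs, differing only in $\theta^*$, on which every algorithm has worst-case expected regret $\Omega(R_{\rm any})$. The same holds for deadline $b$-recoverable MDPs with $\Omega(R_{\rm dl})$.*

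The rare prize also shows what clipping gives up.

**Proposition 6.3.** *For all $H\ge B\ge1$ and $d\ge2$, there is a linear mixture MDP with $\mathrm{rec}(M)\le B$ on which `UCLK-C` with clipping height $H$ has $\mathrm{Regret}(T)\ge BT/(100H)$. This holds for every discount factor and every number of rounds $N\ge1$.*

To reach regret of order $\sqrt T$ on all MDPs of recovery cost at most one, `UCLK-C` would therefore need $H=\Omega(\sqrt T)$. At that height, (1) is vacuous.

## 7 Conclusion

We have shown that the cost of recovery determines the minimax regret of average-reward linear mixture MDPs up to logarithmic factors. A bounded anytime cost gives the same rate as a bounded span, on a strictly larger class. A bounded deadline cost gives $T^{2/3}$.

The optimal choice of $L$ uses a bound on the recovery cost, much as `UCLK-C` uses a bound on the span. Without one, $L=\max\{2,\sqrt T/d\}$ still gives $\widetilde{\mathcal O}((1+\mathrm{rec}(M))\,d\sqrt T)$. We leave open whether the recovery cost can also replace the span in the tabular rate $\sqrt{\mathrm{sp}(v^*)|\mathcal S||\mathcal A|T}$.

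## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Auer, P., Jaksch, T., and Ortner, R. (2008). Near-optimal regret bounds for reinforcement learning. *NeurIPS*.

Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., and Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.

Bartlett, P. L. and Tewari, A. (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35.

Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234.

Chae, W., Hong, K., Zhang, Y., Tewari, A., and Lee, D. (2024). Learning infinite-horizon average-reward linear mixture MDPs of bounded span. arXiv:2410.14992.

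Dong, S., Van Roy, B., and Zhou, Z. (2021). Simple agent, complex environment: Efficient reinforcement learning with agent states. arXiv:2102.05261.

Foster, D. J. and Krishnamurthy, A. (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.

Fruit, R., Pirotta, M., Lazaric, A., and Ortner, R. (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*.

Hong, K., Chae, W., Zhang, Y., Lee, D., and Tewari, A. (2024). Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. arXiv:2405.15050.

Lehrer, E. and Sorin, S. (1992). A uniform Tauberian theorem in dynamic programming. *Mathematics of Operations Research*, 17.

Liu, Q., Netrapalli, P., Szepesvári, C., and Jin, C. (2023). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*.

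Liu, S. and Su, H. (2020). Regret bounds for discounted MDPs. arXiv:2002.05138.

Maillard, O.-A., Nguyen, P., Ortner, R., and Ryabko, D. (2013). Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*.

Musco, C., Musco, C., Woodruff, D. P., and Yasuda, T. (2022). Active linear regression for $\ell_p$ norms and beyond. *FOCS*.

Ryabko, D. and Hutter, M. (2008). On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 405.

Shafer, G. (2021). Testing by betting: A strategy for statistical and scientific communication. *Journal of the Royal Statistical Society A*, 184.

Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., and Jain, R. (2020). Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*.

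Wu, Y., Zhou, D., and Gu, Q. (2022). Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*.

Zamir, G., Zurek, M., and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34.

Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.

Zhou, D., He, J., and Gu, Q. (2021). Provably efficient reinforcement learning for discounted MDPs with feature mapping. *ICML*.

## Appendix A. Confidence Sets

This section proves Lemma 4.1. It combines the square-root likelihood method (Zhang, 2006) with the volume argument for universal portfolios (Blum and Kalai, 1999). We use Ville's inequality: a nonnegative supermartingale that starts at one stays below $1/\delta$ with probability at least $1-\delta$.

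Let $\nu$ be the uniform distribution on $\Theta$ relative to its affine hull. Let $\Gamma_t(\theta)=\Lambda_t(\theta)/\Lambda_t(\theta^*)$, whose denominator is almost surely positive. Given the history through $a_t$, the ratio $p_t^\theta(s_{t+1})/p_t^{\theta^*}(s_{t+1})$ has mean at most one. Its square root has mean $1-D_t(\theta)/2\le e^{-D_t(\theta)/2}$. By Tonelli's theorem and Ville's inequality, with probability at least $1-2\delta$, for all $t$,
$$\int\Gamma_t\,d\nu\le\frac1\delta,\qquad\int\sqrt{\Gamma_t}\,\exp\Big(\frac12\sum_{i<t}D_i\Big)d\nu\le\frac1\delta.\tag9$$

Put $\eta=1/(T+1)$, so that $\eta^{-d}/\delta=e^{\beta-1}$. Fix $t\in[T]$ and $\theta\in\Theta$. The set $(1-\eta)\theta+\eta\Theta$ lies in $\Theta$ and has $\nu$-measure at least $\eta^d$. Every $\theta'$ in it satisfies $p_i^{\theta'}\ge(1-\eta)p_i^\theta$, and hence $\Gamma_t(\theta')\ge\Gamma_t(\theta)/e$. The first part of (9) then gives $\Gamma_t(\theta)\le e^\beta$. Since $\theta$ was arbitrary, $\theta^*\in\widehat{\mathcal C}_t$.

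Now let $\theta\in\widehat{\mathcal C}_t$, so that $\Gamma_t(\theta)\ge e^{-\beta}$, and put $S=\sum_{i<t}D_i(\theta)$. For $\theta'$ as above, $\mathsf D(p_i^\theta,p_i^{\theta'})\le2\eta$. The triangle inequality gives $D_i(\theta)\le2D_i(\theta')+4\eta$, and therefore $\frac12\sum_{i<t}D_i(\theta')\ge S/4-1$. The second part of (9) yields
$$-\frac{\beta+1}2+\frac S4-1\le\beta-1.$$
Thus $S\le6\beta+2\le8\beta$. ∎

## Appendix B. Regret Analysis and Proofs

### B.1 Proof of Lemma 5.1: The Multiplicative Inequality

Let $V^{(N+1)}$ be the result of one more backup in episode $k$. Every $\theta\in\mathcal C_k$ defines a kernel, so the backup is monotone, preserves the range $[0,L]$, and is a $\gamma$-contraction in the supremum norm. Since $\|V^{(0)}-V^{(1)}\|_\infty\le1$, we have
$$\|V_k-V^{(N+1)}\|_\infty\le\gamma^N\le1/T.$$
Since $\theta^*\in\mathcal C_k$ and $V^{(0)}\ge V^*$, induction also gives $V^{(N+1)}\ge V^*$.

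Set $\widetilde Y=2L-V^{(N+1)}(s_t)$ and $\widehat Y=\langle\phi_{Y_k}(s_t,a_t),\theta_t\rangle$, both in $[L,2L]$. The two facts above imply
$$\widetilde Y\le Y_k(s_t)\Big(1+\frac1{LT}\Big),\qquad\widetilde Y\le L(2-J_t).\tag{10}$$
By the choice of $(a_t,\theta_t)$, we have $V^{(N+1)}(s_t)=r_t+\gamma(2L-\widehat Y)$. Equivalently, $\widetilde Y=2-r_t+\gamma\widehat Y$. Because $2-r_t>0$, the second part of (10) gives
$$\frac{\widehat Y}{\widetilde Y}=\frac L{L-1}\Big(1-\frac{2-r_t}{\widetilde Y}\Big)\le\frac1{L-1}\Big(L-\frac{2-r_t}{2-J_t}\Big)=1-\frac1{L-1}\cdot\frac{J_t-r_t}{2-J_t}.$$
Using $1-x\le\log(1/x)$ and the first part of (10),
$$\frac1{L-1}\cdot\frac{J_t-r_t}{2-J_t}\le\log\frac{\widetilde Y}{\widehat Y}\le\log\frac{Y_k(s_t)}{\widehat Y}+\frac1{LT}.$$
Substituting $\widehat Y=Y_k(s_{t+1})/Z_t$ completes the proof. ∎

### B.2 Proof of Lemma 5.2: Winning Bets Reveal Model Error

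Condition on the history through $(a_t,\theta_t)$. Write $p=p_t^{\theta^*}$, $q=p_t^{\theta_t}$ and $\zeta=\sqrt p-\sqrt q$. View $h=\sqrt{Z_t}-1\le1$ as a function of $s_{t+1}$. Since $Z_t$ has mean one under $q$, we have $\int(h+h^2/2)q=0$. Moreover,
$$h(p-q)=2h\sqrt q\,\zeta+h\zeta^2\le\tfrac12h^2q+3\zeta^2.$$
Integrating gives $\int hp\le3D_t(\theta_t)$. Hence the conditional mean of $\sqrt{Z_t}$ is at most $e^{3D_t(\theta_t)}$.

For each fixed $i\in[T]$, the products $\prod_{t=i}^j\sqrt{Z_t}\,e^{-3D_t(\theta_t)}$ therefore form a nonnegative supermartingale in $j$. By Ville's inequality and a union bound over $i$, with probability at least $1-\delta$,
$$\frac12\sum_{t=i}^j\log Z_t\le3\sum_{t=i}^jD_t(\theta_t)+\log\frac T\delta\qquad\text{for all }i\le j\le T.$$
For an episode $k<K$, the left-hand side is at least $2\beta$. As $\log(T/\delta)\le\beta$, the claim follows. ∎

### B.3 Proof of Lemma 5.3: A Potential for Hellinger Distance

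Let $E$ be the linear span of $\Theta-\Theta$, and let $d'\le d$ be its dimension. We may assume $d'\ge1$. By John's theorem for symmetric convex bodies, $E$ has a Euclidean norm $|\cdot|$ such that $\Theta-\Theta$ lies in the unit ball and contains the ball of radius $1/\sqrt{d'}$.

**A convex surrogate.** For $p\ge0$, let $\psi(p,z)=\sqrt{p^2+z^2}-p\in[0,|z|]$. For $x\in E$, define
$$g_t(x)=\int\psi\big(p_t^{\theta^*}(s'),\langle\phi(s_t,a_t,s'),x\rangle\big)\,ds'.$$
We claim that for all $\theta\in\Theta$ and $x,u\in E$,
$$\tfrac13D_t(\theta)\le g_t(\theta-\theta^*)\le3D_t(\theta),\tag{11}$$
$$g_t(x+u)+g_t(x-u)\le2g_t(x)+2g_t(u),\tag{12}$$
$$g_t(u)\le g_t(x+u)+g_t(x-u),\tag{13}$$
$$g_t(x)\le2\sqrt{d'}\,|x|.\tag{14}$$

For (11), take $p,q\ge0$, not both zero. Then $\psi(p,q-p)=(q-p)^2/\omega$ with $\omega=\sqrt{p^2+(q-p)^2}+p$, and
$$\tfrac23(p+q)\le\max\{2p,q\}\le\omega\le3(p+q).$$
Now use $(q-p)^2=(\sqrt p-\sqrt q)^2(\sqrt p+\sqrt q)^2$ and $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$.

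For (12), write $\psi(p,z)=f(z^2)$. The function $f$ is concave with $f(0)=0$, hence subadditive. Thus
$$f((y+z)^2)+f((y-z)^2)\le2f(y^2+z^2)\le2f(y^2)+2f(z^2).$$

For (13), note that $g_t$ is convex with $g_t(0)=0$, so $2g_t(u)\le g_t(2u)$. Applying (12) to the pair $x+u$, $x-u$ gives $g_t(2u)\le2g_t(x+u)+2g_t(x-u)$.

Finally, $\int|\langle\phi(s_t,a_t,s'),x\rangle|\,ds'\le2$ for $x\in\Theta-\Theta$. Homogeneity and $\psi(p,z)\le|z|$ give (14).

**The potential.** Define
$$F_t(x)=\frac{|x|^2}8+\frac1{24\alpha}\sum_{i<t}g_i(x),\qquad\Phi_t=\int_Ee^{-F_t(x)}dx.$$
By (14), $\alpha\ge1$ and $2T\sqrt{d'}|x|\le T^2|x|^2+d'$, we have $F_{T+1}(x)\le(1+T^2/3)|x|^2/8+d'/24$. Comparing Gaussian integrals,
$$\log\frac{\Phi_1}{\Phi_{T+1}}\le\frac{d'}{24}+\frac{d'}2\log\Big(1+\frac{T^2}3\Big)\le d\log(T+1).\tag{15}$$

**Decrease over one episode.** Fix $k$, and let $\mu=e^{-F_{t_k}}/\Phi_{t_k}$, viewed both as a density and as a probability measure. For $t\in\mathcal I_k$, put $u=\theta_t-\theta^*$ and $A_t=\{x:g_t(x)\ge D_t(\theta_t)/6\}$.

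By (11) and the hypothesis, $F_{t_k}(u)\le1/8+1/8=1/4$. The function $F_{t_k}$ also satisfies (12), so
$$e^{-1/4}\mu(x)\le\sqrt{\mu(x+u)\mu(x-u)}.$$
By (11) and (13), for every $x$ at least one of $x+u$ and $x-u$ lies in $A_t$. Integrating and applying the Cauchy–Schwarz inequality,
$$e^{-1/4}\le\int\big(\mathbf 1_{A_t}(x+u)+\mathbf 1_{A_t}(x-u)\big)\sqrt{\mu(x+u)\mu(x-u)}\,dx\le2\sqrt{\mu(A_t)}.$$
Hence $\mu(A_t)\ge1/8$.

Let $h_k=\alpha^{-1}\sum_{t\in\mathcal I_k}D_t(\theta_t)$, and suppose that $h_k>0$. The function
$$\xi=\frac1{\alpha h_k}\sum_{t\in\mathcal I_k}D_t(\theta_t)\mathbf 1_{A_t}$$
takes values in $[0,1]$ and has $\mu$-mean at least $1/8$. Also $F_{t_{k+1}}-F_{t_k}\ge h_k\xi/144$. By concavity of $1-e^{-y}$ and the bound $1-e^{-1/144}\ge1/145$,
$$\log\frac{\Phi_{t_k}}{\Phi_{t_{k+1}}}\ge1-\frac{\Phi_{t_{k+1}}}{\Phi_{t_k}}\ge\int\big(1-e^{-h_k\xi/144}\big)d\mu\ge\frac{\min\{1,h_k\}}{145}\int\xi\,d\mu\ge\frac{\min\{1,h_k\}}{1160}.$$
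The resulting inequality also holds when $h_k=0$, because $\Phi_t$ is nonincreasing. Summing over $k$ and using (15) proves the lemma. ∎

### B.4 Proof of Lemma 5.4: Discounted Values under Recoverability

The discounted value of a policy $\pi$ from $s$ equals $\sum_{n\ge1}(1-\gamma)\gamma^{n-1}U_n^\pi(s)$. The weights form a probability distribution with mean $L$. Hence $V^*(s)\ge LJ^*-\sup_n(nJ^*-U_n^\pi(s))$ for every $\pi$, which proves the first claim. If $\pi$ satisfies (2) for all $n$, Jensen's inequality gives $V^*(s)\ge LJ^*-b(L)$, which is the second claim.

For the third claim, let $\underline V=\inf_sV^*(s)$ and $z=J^*-b(n)/n\le1$. We may assume $z>0$. From any state, follow the policy for deadline $n$ and then act optimally. Rewards are nonnegative, so $\underline V\ge\gamma^{n-1}nz+\gamma^n\underline V$. Since $1-\gamma^n\le n/L$, we obtain
$$\underline V/L\ge\gamma^{n-1}z\ge z-n/L.\qquad∎$$

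## Appendix C. Proofs of the Lower Bounds

Let $\mathrm{gap}(s,a)=J^*+v^*(s)-r(s,a)-[\mathbb Pv^*](s,a)$. In $M_\sigma$, waiting has gap $\epsilon$. A draw that differs from $\sigma$ in $h$ coordinates has gap
$$\frac{2\Delta h}\ell\,n(1-J^*)\ge\frac{4n\Delta h}{5\ell},$$
because $\bar\rho n\le3m/2$. All other gaps vanish. For every policy and initial state, telescoping gives
$$tJ^*-U_t^\pi(s)=\mathbb E^\pi\Big[\sum_{i=1}^t\mathrm{gap}(s_i,a_i)+v^*(s_{t+1})\Big]-v^*(s).\tag{16}$$
Note also that $v^*\ge0=v^*(x_1)$.

### C.1 Proof of Lemma 6.1: The Cost of Learning the Odds

We use Assouad's method. Within the first $T$ steps, let $W$ count the waits, let $X$ count the draws, and let $X_j^\sigma$ count the draws with $a_j\ne\sigma_j$. By (8) and (16),
$$\mathbb E_\sigma[\mathrm{Regret}(T)]\ge\frac{n\Delta}{5m\ell}\sum_{j=1}^\ell\mathbb E_\sigma[W+4mX_j^\sigma].\tag{17}$$

The number of non-waiting steps at the states $x_i$ lies between $mX$ and $mX+m-1$. In particular, $mX\le T$. Each win accounts for at most $n$ non-waiting steps at the states $y_j$, and a draw wins with probability at most $\bar\rho$. Therefore
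$$T\le\mathbb E_\sigma[W+(m+\bar\rho n)X]+m-1.$$
With $T\ge2(m-1)$, this implies $\mathbb E_\sigma[W+4mX]\ge T/2$.

Let $\sigma'$ differ from $\sigma$ only in coordinate $j$. For any draw, the two winning probabilities lie in $[\rho/2,3/4]$ and differ by $2\Delta/\ell$. The Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ shows that a draw contributes at most $32\Delta^2/(\rho\ell^2)$ to the Kullback–Leibler divergence. Other steps contribute nothing.

By the chain rule, the divergence between the two laws of the trajectory is at most $32\Delta^2T/(m\rho\ell^2)\le1/128$. By Pinsker's inequality, their total variation distance is at most $1/16$. Since $X_j^\sigma+X_j^{\sigma'}=X$ and $0\le4mX_j^{\sigma'}\le4T$,
$$\mathbb E_\sigma[W+4mX_j^\sigma]+\mathbb E_{\sigma'}[W+4mX_j^{\sigma'}]\ge\mathbb E_\sigma[W+4mX]-\frac{4T}{16}\ge\frac T4.$$
Thus each summand in (17) averages to at least $T/8$ over $\sigma$. The average regret is at least $n\Delta T/(40m)$. ∎

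### C.2 Proof of Lemma 6.2: Recoverability of the Instances

Concavity gives $b(n)\le n$, from which (7) follows in both cases. Concavity and monotonicity also give $b(t)\ge\frac{b(n)}n\min\{t,n\}$. It suffices to bound $tJ^*-U_t^\pi(s)$ by this last quantity.

(a) Let $\pi$ always play $\sigma$, so that every gap is zero. Suppose that $s_{t+1}=y_j$. Either the chain has not yet visited $x_1$, in which case $v^*(s_{t+1})\le v^*(s)$, or a draw was won at time $t+1-j$. For each $j$, the latter event has probability at most $\bar\rho$. As $v^*\le n$, (16) gives $tJ^*-U_t^\pi(s)\le\bar\rho n^2$.

We also have $tJ^*-U_t^\pi(s)\le tJ^*\le t\bar\rho n$. The claim follows from $\bar\rho\le b(n)/n^2$.

(b) For a deadline $t<2n$, always wait. This loses $t\epsilon$.

For $t\ge2n$, play $\sigma$ until the first time in $[t+2-2n:t+1]$ at which the state is $x_1$, and wait from then on. Such a time exists, because a chain that never waits visits $x_1$ in every window of $2n$ consecutive times. Then $s_{t+1}=x_1$, and fewer than $2n$ steps are spent waiting. By (16), the loss is at most $2n\epsilon$.

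By (8), $\epsilon\le\Delta\le b(n)/(4n)$, so $\epsilon\min\{t,2n\}\le\frac{b(n)}n\min\{t,n\}$. ∎

### C.3 Completing the Proof of Theorem 3

Let $A(n)=Tb(n)/n\le T$, and recall that $\ell\ge d/2$.

In the anytime case, put $G(n)=d^2n$. Use Lemma 6.2(a) with $\Delta=\min\{\rho/2,\frac\ell{64}\sqrt{\rho/T}\}$. Lemma 6.1 gives the lower bound
$$\frac1{40}\min\Big\{\frac{A(n)}4,\ \frac\ell{64}\sqrt{\frac{b(n)T}2}\Big\}=\Omega\big(\min\{A(n),G(n)\}\big),$$
because $d\sqrt{b(n)T}=\sqrt{A(n)G(n)}$.

In the deadline case, put $G(n)=d\sqrt{nT}$. Use Lemma 6.2(b) with $\Delta=\min\{b(n)/(4n),\frac\ell{64}\sqrt{n/(2T)}\}$. Provided that $T\ge2(n-1)$, Lemma 6.1 gives the lower bound $\Delta T/40=\Omega(\min\{A(n),G(n)\})$.

In either case, let $R$ be the relevant rate, and let $n_0$ be the least positive integer with $A(n_0)\le G(n_0)$. If $n_0=1$, take $n=1$, for which $\min\{A(1),G(1)\}=Tb(1)\ge R$. Otherwise take $n=n_0-1$, for which
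$$\min\{A(n),G(n)\}=G(n)\ge\frac{G(n_0)}2\ge\frac{A(n_0)+G(n_0)}4\ge\frac R4.$$
The proviso of the deadline case holds for these choices. Either $n=1$, or $d\sqrt{nT}<A(n)\le T$ and thus $n<T/4$. ∎

### C.4 Proof of Proposition 6.3: The Loss from Clipping

Take $m=1$, $n=\lceil4H\rceil\le5H$, $\rho=B/(2n^2)$, $\Delta=\rho/2$, and any $\sigma$. Lemma 6.2(a) with $b(x)=\min\{x,B\}$ gives $\mathrm{rec}(M_\sigma)\le B$.

In every episode, `UCLK-C` is greedy with respect to a function of the form
$$Q(s,a)=r(s,a)+\gamma\max_{\theta\in\mathcal C}\langle\phi_V(s,a),\theta\rangle.$$
Here $\mathrm{sp}(V)\le H$, and $\mathcal C$ contains only parameters that define a transition kernel (Chae et al., 2024, Algorithm 1).

Any such parameter has first coordinate $\sqrt2$. The winning probabilities that it assigns to $a$ and $-a$ therefore sum to $2\rho$, so each is at most $2\rho$. Hence, for every draw $a$,
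$$Q(x_1,a)\le\gamma V(x_1)+2\rho H,\qquad Q(x_1,\mathrm{wait})=\gamma V(x_1)+w.$$
Since $\rho n\le1/8$, we have $w\ge\frac89\rho n>2\rho H$. The algorithm thus waits at $x_1$ forever. By (8), its regret is
$$T\epsilon\ge\frac{Tn\Delta}5=\frac{BT}{20n}\ge\frac{BT}{100H}.\qquad∎$$
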